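# A Short Proof of the Collision Formula for b-Bit Minwise Hashing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*b-bit minwise hashing* estimates the resemblance of two sets from the lowest $b$ bits of their minwise hashed values. Its analysis rests on a formula of Li and König for the probability that these bits agree when the universe size $D$ is large. The formula was derived by computing the joint distribution of the two minima, approximating it, and summing a double series.

We give a short, elementary proof that does not need the joint distribution. It uses two inequalities for the gap between the minima and treats all $b$ at once. The proof also makes the large-$D$ assumption precise: for a uniformly random permutation, any two nonempty sets and any $b\ge1$, the error of the formula is at most $2/D$.

## 1. INTRODUCTION

Search engines and data management systems often represent an object as a set, for example a web page as the set of its shingles. Two nonempty sets $S_1,S_2\subseteq\Omega=\{0,1,\dots,D-1\}$ are then compared by their *resemblance*

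$$R=\frac an,\qquad a=|S_1\cap S_2|,\qquad n=|S_1\cup S_2|.$$

We write $f_i=|S_i|$, so that $n=f_1+f_2-a$. In large collections, $R$ is estimated from short random signatures of the sets.

### 1.1 Minwise Hashing

Let $\pi$ be a uniformly random permutation of $\Omega$. *Minwise hashing* [1, 2] records

$$z_1=\min\pi(S_1),\qquad z_2=\min\pi(S_2).$$

Think of $\pi$ as an ordering of $\Omega$ that puts $x$ in position $\pi(x)$. Each of the $n$ elements of the union is equally likely to precede the others. The minima coincide exactly when this first element lies in both sets. Hence $\mathbf{Pr}(z_1=z_2)=R$.

### 1.2 b-bit Minwise Hashing

Li and König [7, 9] proposed keeping only the lowest $b$ bits of each minimum. The relevant collision probability becomes

$$P_b=\mathbf{Pr}\left(z_1\equiv z_2 \pmod{2^b}\right).$$

Their main theorem [9, Theorem 1] expresses $P_b$, for large $D$, in terms of $R$ and the densities $f_1/D$ and $f_2/D$. Their estimator, its variance and the resulting storage savings all follow from it.

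This paper reproves that theorem from first principles, with an additive error of at most $2(1-R)/D$. The same argument covers dense sets and very sparse ones, such as a few hundred shingles in a universe of size $2^{64}$.

### 1.3 Related Work

The only earlier derivation of the full formula that we know is the one in [7, Appendix A]. It is extended in [8] to the joint distribution of the two $b$-bit values. We retain two of its steps: separating the event $z_1=z_2$, and the closing algebra. The probabilities of the three cases $z_1=z_2$, $z_1<z_2$ and $z_1>z_2$ appear in [8]. The error at finite $D$ was examined numerically in [9, 10], and we are not aware of an earlier proved bound.

In the sparse limit the formula reduces to $R+(1-R)2^{-b}$. Li and Zhao [11] explain this case by an approximate conditioning argument. The same value is exact if the minima are rehashed by a fully random $b$-bit function (see [3, 5] for rehashing). That is a different scheme, and neither argument gives the dependence on the densities.

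Two other works are close in method, although we use none of their results. Kang, Hood and Wong [6] simplify part of the analysis of circulant minwise hashing by reading a permutation as a sequence of draws. Daly [4] compares a distribution with a geometric one under a one-sided condition on its failure rate. Lemma 1 below is an elementary comparison in a similar spirit.

## 2. THE FUNDAMENTAL RESULTS

We use the notation of [9]. For $i=1,2$, let

$$r_i=\frac{f_i}{D},\qquad A_{i,b}=\frac{r_i(1-r_i)^{2^b-1}}{1-(1-r_i)^{2^b}},$$

and put

$$C_{1,b}=\frac{A_{1,b}\,r_2+A_{2,b}\,r_1}{r_1+r_2},\qquad C_{2,b}=\frac{A_{1,b}\,r_1+A_{2,b}\,r_2}{r_1+r_2}.$$

**THEOREM 1.** *Let $S_1,S_2\subseteq\Omega$ be nonempty and let $\pi$ be a uniformly random permutation of $\Omega$. For all integers $D\ge1$ and $b\ge1$,*

$$\Big|\,P_b-\big[C_{1,b}+(1-C_{2,b})R\big]\Big|\ \le\ \frac{2(1-R)}{D}. \tag{1}$$

Letting $D\to\infty$ gives the theorem of Li and König, however the sets and $b$ vary with $D$.

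The idea is as follows. If $z_2<z_1$, a collision means that $2^b$ divides the gap $z_1-z_2$, which is the wait for an element of $S_1$. If each position held such an element independently with probability $r_1$, the wait would be geometric, and it would be divisible by $2^b$ with probability exactly $A_{1,b}$. The true wait is not geometric. However, it shares two inequalities with the geometric distribution, and these determine the probability of divisibility to within $2/D$.

### 2.1 The Probability of Divisibility

**LEMMA 1.** *Let $0<\theta\le1$ and $\delta\ge0$. Let $X$ take values in $\{1,2,\dots\}$, with probabilities $p_j=\mathbf{Pr}(X=j)$ satisfying*

$$p_{j+1}\le\theta\,p_j\quad(j\ge1),\qquad\qquad p_1\le1-\theta+\delta. \tag{2}$$

*Then for every integer $m\ge2$, with $\sigma=1+\theta+\dots+\theta^{m-1}$,*

$$\frac{\theta^{m-1}}{\sigma}-\delta\ \le\ \mathbf{Pr}(m\text{ divides }X)\ \le\ \frac{\theta^{m-1}}{\sigma}.$$

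**Proof.** For $\ell=m,2m,3m,\dots$ and $0\le i<m$, the first condition gives

$$p_{\ell+i}\le\theta^{i}p_\ell,\qquad\qquad \theta^{m-1-i}p_\ell\le\theta^{m-1}p_{\ell-i}.$$

The indices $\ell+i$ cover each integer $\ge m$ once, and the indices $\ell-i$ cover each positive integer once. Summing over $\ell$ and $i$ yields

$$\mathbf{Pr}(X\ge m)\ \le\ \sigma\,\mathbf{Pr}(m\text{ divides }X)\ \le\ \theta^{m-1}.$$

It remains to note that

$$\mathbf{Pr}(X<m)\le(1-\theta+\delta)(1+\theta+\dots+\theta^{m-2})\le1-\theta^{m-1}+\delta\sigma.\qquad\square$$

### 2.2 Proof of Theorem 1

For $c\in S_1\cup S_2$, let $E_c$ be the event that $c$ precedes the rest of the union. It consists of $D!/n$ orderings. If $c\in S_1\cap S_2$, then $z_1=z_2$ on $E_c$.

Now let $c\in S_2\setminus S_1$, condition on $E_c$, and put $X=z_1-z_2\ge1$. We claim that (2) holds with

$$\theta=1-\frac{f_1-1}{D},\qquad \delta=\frac2D.$$

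**The first condition.** Fix the position of $c$, and let $N<D$ be the number of later positions. By symmetry, $\pi(S_1)$ is a uniform $f_1$-subset of them. Thus $X\le N$, and $X=j$ has probability $\binom{N-j}{f_1-1}\big/\binom N{f_1}$ for $1\le j\le N$. For $j<N$,

$$\binom{N-j-1}{f_1-1}=\left(1-\frac{f_1-1}{N-j}\right)\binom{N-j}{f_1-1}\le\theta\binom{N-j}{f_1-1}.$$

Averaging over the position of $c$ gives $p_{j+1}\le\theta p_j$ for all $j\ge1$.

**The second condition.** We have $X=1$ exactly when some $x\in S_1$ directly follows $c$. For each of the $f_1$ choices of $x$, glue $c$ and $x$ into one object. There are now $D-1$ objects, and the glued one must be first among the $n-1$ that come from the union. This leaves $(D-1)!/(n-1)$ orderings. Since $f_1\le n-1$,

$$p_1=\frac{f_1\,(D-1)!/(n-1)}{D!/n}=\frac1D\left(f_1+\frac{f_1}{n-1}\right)\le\frac{f_1+1}{D}=1-\theta+\delta.$$

**The comparison.** The geometric probabilities $r_1(1-r_1)^{j-1}$, $j\ge1$, also satisfy (2), because $1-r_1\le\theta$ and $r_1\le(f_1+1)/D$. Their sum over the multiples of $2^b$ is $A_{1,b}$. Lemma 1 therefore places $A_{1,b}$ and the conditional collision probability in the same interval of length $2/D$:

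$$\Big|\,\mathbf{Pr}\big(z_1\equiv z_2\ (\mathrm{mod}\ 2^b)\ \big|\ E_c\big)-A_{1,b}\Big|\le\frac2D.$$

By symmetry, the same holds with $A_{2,b}$ when $c\in S_1\setminus S_2$.

Average over the $n$ choices of $c$. Only the $n-a$ choices outside the intersection contribute an error, so $P_b$ is within $2(1-R)/D$ of

$$Q_b=R+\frac{f_2-a}{n}A_{1,b}+\frac{f_1-a}{n}A_{2,b}. \tag{3}$$

Finally, $a=Rn$ and $f_1+f_2=(1+R)n$ give

$$\frac{f_2-a}{n}=\frac{r_2-Rr_1}{r_1+r_2},\qquad \frac{f_1-a}{n}=\frac{r_1-Rr_2}{r_1+r_2}.$$

Hence $Q_b=C_{1,b}+(1-C_{2,b})R$, which proves (1). $\square$

### 2.3 The Estimator

If $r_i=1$, then $A_{i,b}=0$. Otherwise,

$$\frac1{A_{i,b}}=\sum_{j=0}^{2^b-1}(1-r_i)^{-j}.$$

So $A_{i,b}$ is nonincreasing in both $b$ and $r_i$, and it tends to $2^{-b}$ as $r_i\to0$. These are the supplementary claims in the version of the theorem stated in [7]. In particular, $C_{2,b}\le2^{-b}\le1/2$.

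Let $\hat P_b$ be the fraction of collisions among $k$ independent uniform permutations. The estimator of [9] is $\hat R_b=(\hat P_b-C_{1,b})/(1-C_{2,b})$. Theorem 1 and the binomial variance give

$$\big|\mathbf E\hat R_b-R\big|\le\frac{4(1-R)}{D},\qquad \mathrm{Var}\big(\hat R_b\big)=\frac{P_b(1-P_b)}{k\,(1-C_{2,b})^2}.$$

The variance formula of [9] has $Q_b$ in place of $P_b$. By (3), $Q_b\in[0,1]$, and $t(1-t)$ is 1-Lipschitz on that interval. That formula is therefore accurate to within $8(1-R)/(kD)$.

## 3. COMPARISON WITH THE ORIGINAL DERIVATION

### 3.1 The Steps Removed

The derivation in [7, Appendix A] has four stages before the closing algebra:

1. It expresses $\mathbf{Pr}(z_1=i,z_2=j)$ through three products of three binomial coefficients, distinguishing whether the later minimum comes from the intersection.
2. It expands and cancels the factorials, obtaining products whose lengths depend on $i$ and $j$.
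3. It replaces these products by geometric terms for large $D$, without an error estimate.
4. It sums the resulting double series for $b=1$, and states that larger $b$ is similar.

The proof above needs no joint distribution and no double series of approximated terms. Once the first element of the union is fixed, the counting consists of one ratio of adjacent binomial coefficients and one gluing. The parameter $b$ enters only as the modulus in Lemma 1, which also supplies the error estimate.

### 3.2 The Assumption That D Is Large

Two disjoint singletons show what this assumption can and cannot give.

First, large $D$ alone does not make the gap nearly geometric. Here the gap is always less than $D$, whereas a geometric variable with parameter $1/D$ is at least $D$ with probability $(1-1/D)^{D-1}\ge1/e$. Approximating the whole distribution by independent trials thus requires a further assumption on the sets. Lemma 1 compares only the probabilities of divisibility and needs no such assumption.

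Second, the order $1/D$ in (1) cannot be improved. For these two sets, with $b=1$ and $D$ even,

$$P_1=\frac{D/2-1}{D-1},\qquad Q_1=\frac{D-1}{2D-1},\qquad Q_1-P_1=\frac{D}{2(D-1)(2D-1)}>\frac1{4D}.$$

We do not claim that the constant 2 in (1) is the best possible.

## 4. CONCLUSION

The collision formula for b-bit minwise hashing is an average over the first element of the union. A common element forces a collision. Any other element leaves a gap whose distribution obeys the two inequalities (2), and these fix the collision probability to within $2/D$. For uniformly random permutations, this proves the theorem of Li and König for all nonempty sets and all $b\ge1$, with a worst-case error of the optimal order in $D$.
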